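# On the Optimal Generalization Bound for Transfer Learning: A Splitting Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transfer learning, a hypothesis is trained wholly or partly on a source distribution $\mu$ and evaluated on a target distribution $\mu'$. Wu, Manton, Aickelin and Zhu bounded the expected generalization error in terms of $I(W;Z_i)+D(\mu\|\mu')$, assuming a bound on the cumulant generating function of the loss under the target. We determine the best bound that this assumption allows. It is obtained by splitting the difference between the training and test laws into signed pieces and charging each piece separately. The new bound never exceeds theirs. For every algorithm, sample size and pair of domains, it equals the supremum of the generalization error over the admissible losses. For subgaussian losses we evaluate it by a one-dimensional integral, within the sharp factor $\sqrt{\pi/2}$. It can vanish under a fixed domain shift, even when the mutual information is infinite. We also find the optimal excess risk bound under the $(\eta,c)$-central condition. Three examples show gains from infinite to finite bounds and from rate $n^{-1/2}$ to rate $n^{-1}$.

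## I. Introduction

Labelled data are often plentiful in one domain and scarce in the domain where a predictor will be used. A transfer learning algorithm therefore works with a source sample from $\mu$ and a small, possibly empty, target sample from $\mu'$. Its generalization error, the target risk minus the training risk, reflects both overfitting and the change of domain. Classical analyses such as [2] control both effects uniformly over a hypothesis class. Information-theoretic analyses follow the algorithm that is actually run.

The basic result of the second kind is due to Wu et al. [1, Theorem 1]. If the cumulant generating function of the test loss is at most $\psi$, each source sample contributes at most $\psi^{*-1}(I(W;Z_i)+D(\mu\|\mu'))$ to the error, where $W$ is the output. This bound is infinite for many algorithms and shifts. For subgaussian losses it scales as the square root of the information. It also stays away from zero under a fixed shift, even when transfer succeeds.

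We ask how much of this is forced by the assumption. The generalization error is linear in the difference between the training and test laws, whereas the bound is not even convex in it. One can therefore gain by cutting the difference into pieces before applying the bound. We show that the best such cut gives exactly the optimal bound. Our contributions are as follows.

1. Under the assumption of [1], we prove a bound that is never larger and is exactly optimal for each algorithm and each pair of domains (Theorem 1). Neither absolute continuity nor finite information is needed.
2. For subgaussian losses, we give a closed form within the sharp factor $\sqrt{\pi/2}$ (Theorem 2). We characterize when the Kullback–Leibler (KL) bound is already optimal, and show that no single $\phi$-divergence is optimal even up to a constant.
3. We determine the optimal excess risk bound under the $(\eta,c)$-central condition, improving [1, Theorem 3] (Theorem 3).
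4. We derive explicit bounds in terms of $I(W;Z_i)$. One allows $D(\mu\|\mu')=\infty$. Another, for small training loss, is nearly linear in the information and has no additive KL term.

Section II reviews earlier work, and Section III states the main results. Section IV gives explicit consequences, and Section V treats other divergences. Examples and conclusions are in Sections VI and VII. The appendices contain the proofs.

## II. Literature Review

### A. Information-theoretic analysis for machine learning

Russo and Zou [3] and Xu and Raginsky [4] related generalization to the mutual information between data and output. Bu, Zou and Veeravalli [5] replaced the data set by individual samples. Later refinements move an expectation over auxiliary randomness outside the square root [6], or condition on a supersample [7], [8]. Aminian et al. [9] average the joint laws of $(W,Z_i)$ before taking a divergence. We use their averaged law. Splitting extends the device of [6] to arbitrary decompositions, including ones with negative weights.

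### B. Improvements on information-theoretic bounds

Jiao, Han and Weissman [10] bound selection bias by an Orlicz norm of the centred likelihood ratio. A related divergence appears in the PAC-Bayes bounds of [11]. This is the closest precursor of Theorem 2. For absolutely continuous laws and no constraint on the mean loss, the Orlicz argument gives the same order as that theorem. It does not give the optimal value, it does not apply to singular laws, and its bound does not vanish under a fixed shift.

Optimality has been studied for a given $\phi$-divergence [12], for the comparator in a KL bound [13], for probabilities of events [14], and for the quadratic Gaussian problem [15]. Our converse fixes an arbitrary algorithm and competes with all information measures at once. It rests on convex duality, and a related duality for exponential moment constraints is used in the theory of e-variables [16]. The constant in Theorem 2 comes from a comparison theorem of Zhang [17].

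### C. Transfer learning bounds and comparisons

Jose and Simeone [18] use Jensen–Shannon divergences, with a tail assumption under a mixture of the domains. Masiha et al. [19] give a rate-distortion bound computed from the full loss function. Wang and Mao [20] treat unsupervised adaptation, and Bu et al. [21] analyse the Gibbs algorithm exactly. Liu et al. [22] interpolate between $\phi$-divergences and integral probability metrics through an intermediate law. Hanneke and Kpotufe [23] show that divergences between domains can badly overstate the difficulty of transfer.

Every bound that sees the loss only through $\psi$ and its mean is at least ours, on every instance. This includes [1, Theorem 1] and the transfer version of the KL bound of [9]. Bounds that use further information, such as Lipschitz constants, are in general incomparable with ours. Example 1 gives a problem where the Wasserstein and rate-distortion bounds stay constant and ours has the correct exponent.

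## III. Problem Formulation and Main Results

Let $\mathcal Z$ and $\mathcal W$ be standard Borel spaces, let $\Omega=\mathcal W\times\mathcal Z$, and let $\ell:\Omega\to[0,\infty)$ be a measurable loss. The samples $Z_1,\dots,Z_n$ are independent. The law $\mu_i$ of $Z_i$ is $\mu'$ for $i\le\beta n$ and $\mu$ otherwise, where $\beta\in[0,1)$. An algorithm is a Markov kernel from the samples to $W\in\mathcal W$. We use natural logarithms and the convention $0\cdot\infty=0$.

### A. Weighted empirical risk

Fix $\alpha\in[0,1]$, with $\alpha=0$ if $\beta=0$. Target samples have weight $a_i=\alpha/(\beta n)$, and source samples have weight $a_i=(1-\alpha)/((1-\beta)n)$. Put
$$
L_\nu(w)=\mathbb E_{Z\sim\nu}\,\ell(w,Z),\qquad \hat L_\alpha(w)=\sum_i a_i\ell(w,Z_i),\qquad \overline{\mathrm{gen}}=\mathbb E[L_{\mu'}(W)-\hat L_\alpha(W)].
$$
Empirical risk minimization (ERM) outputs a minimizer of $\hat L_\alpha$. We also write
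$$
P=\sum_i a_iP_{WZ_i},\quad Q=P_W\otimes\mu',\quad \mu_\alpha=\alpha\mu'+(1-\alpha)\mu,\quad \bar I=\sum_i a_iI(W;Z_i).
$$
We call $P$ the training law and $Q$ the test law. Then $\overline{\mathrm{gen}}=\mathbb E_Q\ell-\mathbb E_P\ell$.

Let $P=pQ+P_s$ be the Lebesgue decomposition. Write $s=P_s(\Omega)$ for the singular mass and $q(t)=Q(p>t)$ for the tail of the likelihood ratio.

### B. Optimal bound on the generalization error

Let $\psi$ be finite on an open interval containing $0$, and set $\psi=\infty$ elsewhere. We assume that $\psi$ dominates the centred cumulant generating function of some non-constant random variable. This only excludes the case where the condition below forces the loss to be $Q$-almost surely constant.

**Definition 1.** Given $L\in(0,\infty]$, a loss is *admissible* if $\mathbb E_Q\ell$ is finite and at most $L$, and
$$
\log\mathbb E_Q\,e^{\lambda(\ell-\mathbb E_Q\ell)}\le\psi(\lambda)\qquad\text{for all }\lambda .
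$$

For $L=\infty$ this is the assumption of [1]. The parameter $L$ adds no restriction: one may take $L=\mathbb E L_{\mu'}(W)$ and solve the resulting inequality for $L$.

Define $\psi_\mp^{*-1}(x)=\inf_{\lambda>0}(x+\psi(\mp\lambda))/\lambda$. These functions are nonnegative, nondecreasing and concave. Theorem 1 of [1] states that $-\mathsf B_+\le\overline{\mathrm{gen}}\le\mathsf B_-$, where
$$
\mathsf B_\mp=\sum_i a_i\,\psi_\mp^{*-1}\big(I(W;Z_i)+D(\mu_i\|\mu')\big).\tag{1}
$$

**Definition 2.** A *splitting* consists of a finite signed measure $\pi=\pi^+-\pi^-$ on a measurable space $\mathcal T$ and a kernel of probability measures $R_t$ on $\Omega$ such that
$$
P-Q=\int(R_t-Q)\,\pi(dt).\tag{2}
$$
With $u_-=\min\{L,\psi_-^{*-1}\}$ and $u_+=\psi_+^{*-1}$, let
$$
\mathsf C_\mp=\inf_{\text{splittings}}\left\{\int u_\mp\big(D(R_t\|Q)\big)\,\pi^+(dt)+\int u_\pm\big(D(R_t\|Q)\big)\,\pi^-(dt)\right\}.
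$$
We call the expression in braces the *cost* of the splitting.

**Theorem 1 (Optimal generalization bound for generic algorithms).** Fix any algorithm and any $\mu,\mu',n,\alpha,\beta,\psi,L$.

(i) Every admissible loss satisfies $-\mathsf C_+\le\overline{\mathrm{gen}}\le\mathsf C_-$.

(ii) We have $\mathsf C_\mp\le\min\{\mathsf B_\mp,\ \psi_\mp^{*-1}(D(P\|Q))\}$ and $\mathsf C_-\le L$.

(iii) Over bounded admissible losses,
$$
\sup_\ell\overline{\mathrm{gen}}=\mathsf C_-,\qquad \inf_\ell\overline{\mathrm{gen}}=-\mathsf C_+,
$$
whether these values are finite or not.

Appendix A contains the proof. The bound (1) is the cost, for $L=\infty$, of splitting by the sample index. Other splittings can follow hidden subpopulations of the source, rare behaviour of the algorithm, or level sets of $p$. Pieces of negative weight account for test points that training fails to cover. By (iii), no further improvement is possible for any algorithm without further information on the loss.

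**Remark 1.** Parts (i) and (iii) hold for any two probability measures $P,Q$. They therefore cover several sources and data-dependent weights, with $P$ the law of $(W,Z_J)$ for an index $J$ drawn according to the weights.

A loss is $r^2$-subgaussian if one can take $\psi(\lambda)=r^2\lambda^2/2$, with $r>0$. For a symmetric source-only algorithm, (1) then equals $\sqrt{2r^2D(P\|Q)}$. The next result, proved in Appendix B, says when this is optimal.

**Proposition 1 (Tightness of the KL bound).** Let $\psi(\lambda)=r^2\lambda^2/2$, $L=\infty$ and $0<K=D(P\|Q)<\infty$. Then $\mathsf C_-=\sqrt{2r^2K}$ if and only if $p>0$ $Q$-almost surely and
$$
\log\mathbb E_Q\,p^\gamma\le K\gamma(\gamma-1)\qquad\text{for all }\gamma\in\mathbb R.\tag{3}
$$

In particular, the improvement is strict whenever $D(Q\|P)\ne D(P\|Q)$ or some moment of $p$ is infinite.

### C. Closed form for subgaussian losses

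Let $\Phi$ be the standard normal distribution function. Let $U(x)=\Phi'(\Phi^{-1}(x))$, with $U(0)=U(1)=0$. This function is concave and symmetric about $1/2$, and $U(x)\sim x\sqrt{2\log(1/x)}$ as $x\to0$.

**Theorem 2 (Generalization error for subgaussian losses).** Let $\psi(\lambda)=r^2\lambda^2/2$ and
$$
\mathsf G=Ls+\int_0^\infty\min\Big\{Lq(t),\ \sqrt{\pi/2}\;r\,U(q(t))\Big\}\,dt .
$$
For every algorithm and every pair of domains,
$$
\sqrt{2/\pi}\;\mathsf G\le\mathsf C_-\le\mathsf G .
$$
Neither constant can be improved.

The proof is in Appendix C. The explicit bound $\mathsf G$ thus exceeds the optimum by less than $26\%$ on every instance.

### D. Upper bound on the excess risk of ERM

Let $w^*$ minimize $L_{\mu'}$, and put $R_{\mu'}(w)=L_{\mu'}(w)-L_{\mu'}(w^*)$. ERM satisfies $\mathbb E\hat L_\alpha(W)\le L_{\mu_\alpha}(w^*)$. Theorem 1 therefore sharpens [1, Theorem 2] as follows.

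**Corollary 1 (Excess risk of ERM).** For ERM with an admissible loss,
$$
\mathbb ER_{\mu'}(W)\le\mathsf C_-+(1-\alpha)\big(L_\mu(w^*)-L_{\mu'}(w^*)\big).
$$

### E. Optimal fast rate bound on the excess risk

Let $\xi(w,z)=\ell(w,z)-\ell(w^*,z)$ be integrable under $P$ and $Q$. For $\eta>0$ and $0<c<1$, the $(\eta,c)$-central condition of [1], a variant of the condition in [24], reads
$$
\log\mathbb E_Q\,e^{-\eta\xi}\le-c\eta\,\mathbb E_Q\xi .\tag{4}
$$
Under (4), Theorem 3 of [1] bounds the expected excess risk of ERM by $(\bar I+(1-\alpha)D(\mu\|\mu'))/(c\eta)$. The only property of ERM it uses is $\mathbb E_P\xi\le0$.

Here a splitting with one piece is optimal. Put $P_t=Q+t(P-Q)$, and set $D(P_t\|Q)=\infty$ if $P_t$ is not a positive measure. Define
$$
\mathsf F=\inf_{t>1-c}\frac{D(P_t\|Q)}{\eta\,(t-1+c)} .
$$

**Theorem 3 (Optimal fast rate).** If (4) holds and $\mathbb E_P\xi\le0$, then
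$$
\mathbb ER_{\mu'}(W)\le\mathsf F\le\frac{\bar I+\min\{(1-\alpha)D(\mu\|\mu'),\ (1-\alpha)^2\chi^2(\mu\|\mu')\}}{c\eta}.\tag{5}
$$
Conversely, fix any algorithm and any $\mu\ll\mu'$, and add to $\mathcal W$ one hypothesis $w^*$ that is never output. Then $\mathsf F$ is the supremum of $\mathbb ER_{\mu'}(W)$ over bounded losses for which $w^*$ minimizes $L_{\mu'}$, (4) holds, and $\mathbb E_P\xi\le0$.

Appendix D contains the proof. Example 3 shows that the factor $(1-\alpha)^2$ can change the rate.

## IV. Applications and Extensions

Every splitting gives a valid bound. The two below require no knowledge of the algorithm beyond the quantities $I(W;Z_i)$ and its expected training risk. The proofs are in Appendix E.

### A. Generalization error with a heterogeneous source

**Corollary 2.** If $\mu=\int\nu_\theta\,\rho(d\theta)$ is a mixture of probability measures, every admissible loss satisfies
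$$
\pm\overline{\mathrm{gen}}\le\sum_i a_i\,\psi_\mp^{*-1}\big(I(W;Z_i)\big)+(1-\alpha)\int\psi_\mp^{*-1}\big(D(\nu_\theta\|\mu')\big)\,\rho(d\theta).
$$

The learner need not know the mixture. A distant subpopulation of mass $\varepsilon$ is charged in proportion to $\varepsilon$. The subgaussian form of (1) charges it in proportion to $\sqrt\varepsilon$.

### B. Generalization error with small training loss

For $B\ge1$, let $\varepsilon_B=\sup_A\{\mu'(A)-B\mu_\alpha(A)\}$. This is the target mass not covered by $B\mu_\alpha$, a hockey-stick divergence as in [14].

**Corollary 3.** If $\delta\in(0,1)$ and $\delta\ge\varepsilon_B+2B\bar I$, every admissible loss satisfies
$$
(1-\delta)\,\mathbb EL_{\mu'}(W)\le2B\,\mathbb E\hat L_\alpha(W)+\delta\,\psi_+^{*-1}\big(\log(1/\delta)\big).
$$

We have $\varepsilon_B=0$ if $\mu'\le B\mu$ or $B\ge1/\alpha$. In either case, zero training loss and an $r^2$-subgaussian test loss give
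$$
\overline{\mathrm{gen}}=O\Big(rB\bar I\sqrt{\log(1/(B\bar I))}\Big)\qquad\text{as }B\bar I\to0 .
$$
This needs no central condition. By comparison, (1) is never below $(1-\alpha)\sqrt{2r^2D(\mu\|\mu')}$.

More generally, $\mu'\ll\mu$ implies $\varepsilon_B\to0$ as $B\to\infty$. For such domains and fixed $\psi$, the target risk tends to zero whenever $\bar I$ and the training risk do.

## V. Bounding with Other Divergences

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Hellinger bounds for a fixed predictor under distribution shift appear in [25]. The following algorithm-dependent bound is proved in Appendix E.

**Corollary 4 (Hellinger bound).** For $\psi(\lambda)=r^2\lambda^2/2$ and $H=H(P,Q)$,
$$
\mathsf C_-\le2rH+LH^2,\qquad H\le\Big(\sum_i a_iH^2(P_{WZ_i},P_W\otimes\mu_i)\Big)^{1/2}+H(\mu_\alpha,\mu').
$$

One might hope that some other $\phi$-divergence captures $\mathsf C_-$. Appendix F shows that none does.

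**Proposition 2 (No single divergence is optimal).** Let $\psi(\lambda)=\lambda^2/2$ and $L=\infty$. Let $\phi:(0,\infty)\to\mathbb R$ be convex with $\phi(1)=0$. Suppose that $\overline{\mathrm{gen}}\le\Theta(D_\phi(P\|Q))$ for some function $\Theta$, all instances and all admissible losses. Then the ratio $\Theta(D_\phi(P\|Q))/\mathsf C_-$ is unbounded, already over instances with $|\mathcal Z|=3$.

## VI. Examples

In all three examples $\mu'=\mathcal N(0,1)$.

### A. Learning a threshold under a fixed shift

**Example 1.** Let $\mu=\mathcal N(m,1)$ with $m\ne0$ fixed, $\beta=0$, $n\ge2$ and $\ell(w,z)=(z-w)_+$. The output $W=\max_iZ_i$ is an ERM with zero training loss. Under $Q$, the loss is a $\sqrt2$-Lipschitz function of independent standard Gaussians, so it is $2$-subgaussian.

Since $W=Z_i$ with probability $1/n$, we have $I(W;Z_i)=\infty$, and (1) is infinite. The total variation bound of [1] requires a bounded loss. The Wasserstein bounds of [1], [22] are at least $|m|$. At infinite rate, the rate-distortion bound of [19] is at least $\mathbb E_{Z\sim\mu}L_{\mu'}(Z)>0$.

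Apply Theorem 2 with $L=\mathbb EL_{\mu'}(W)=\overline{\mathrm{gen}}$. Since $s+\int_0^\infty q(t)\,dt=1$, the inequality $L\le\mathsf G$ forces $Lq(t)\le\sqrt\pi\,U(q(t))$ for almost every $t$. Up to null sets, $\{p>0\}=\{z<w\}$. Letting $t\downarrow0$ gives
$$
\overline{\mathrm{gen}}\le\frac{\sqrt\pi\,U(\delta)}{1-\delta},\qquad\delta=Q(z\ge w).
$$
With $x=m+\Phi^{-1}(1-n^{-1}\log n)$,
$$
\delta\le\Pr(W\le x)+1-\Phi(x)\le n^{-1+o(1)}.
$$
Hence $\overline{\mathrm{gen}}\le n^{-1+o(1)}$. The exponent is exact: for $y=m+\sqrt{2\log n}$,
$$
\overline{\mathrm{gen}}\ge\Pr(W\le y)\,(1-\Phi(y+1))=n^{-1+o(1)}.
$$

### B. A mixture of shifted populations

**Example 2.** Let $\mu=\int\mathcal N(\theta,1)\,\rho(d\theta)$ with $\theta\ge0$ and $\mathbb E\theta<\infty$. Take $\psi(\lambda)=r^2\lambda^2/2$ and $L=\infty$. For every algorithm,
$$
(1-\alpha)\,r\,\mathbb E\theta\le\mathsf C_-\le(1-\alpha)\,r\,\mathbb E\theta+\sum_i a_i\sqrt{2r^2I(W;Z_i)}.
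$$
The upper bound follows from Corollary 2 and Theorem 1(iii). For the lower bound, take the admissible loss $(M-rz)_+$ and let $M\to\infty$. The shift term is therefore exact.

If $\mathbb E\theta^2=\infty$, then $\mathbb E_\mu Z^2=\infty$ while $\mathbb E_{\mu'}e^{Z^2/4}<\infty$. Thus $D(\mu\|\mu')=\infty$, and (1) is infinite for every $\alpha<1$.

### C. Fast rate for the Gaussian mean

**Example 3.** Let $\mu=\mathcal N(m,1)$ with $m\ne0$ fixed, $\ell(w,z)=(w-z)^2$, $\alpha=\beta$ and $n\ge2$. ERM is the pooled sample mean, so
$$
\bar I=\tfrac12\log\tfrac n{n-1},\qquad R:=\mathbb ER_{\mu'}(W)=\tfrac1n+(1-\beta)^2m^2 .
$$
Integrating over $z$ gives $\mathbb E_Qe^{-\eta\xi}=\mathbb Ee^{-\eta(1-2\eta)W^2}$. At $\eta=1/4$ its logarithm is
$$
-\tfrac12\log\Big(1+\frac1{4n}\Big)-\frac{(1-\beta)^2m^2}{8+2/n}\le-\frac R9 .
$$
So (4) holds with $c\eta=1/9$, and (5) gives
$$
R\le9\big(\bar I+(1-\beta)^2(e^{m^2}-1)\big).
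$$
This has the correct order uniformly in $n$ and $\beta$.

By Jensen's inequality, every valid pair $(\eta,c)$ has $c\eta\le\eta(1-2\eta)\le1/8$. The ERM bound of [1, Theorem 3] is therefore at least $4(1-\beta)m^2$. With $\sqrt n$ source samples, it is at least of order $n^{-1/2}$. Both (5) and the true excess risk are of order $n^{-1}$.

## VII. Concluding Remarks

We have determined, for each algorithm, exactly what a cumulant bound under the target implies about its expected generalization error in transfer learning. We have done the same for the excess risk under the central condition. The infinite values, the square root and the persistent shift term of the KL bound can each be avoided without strengthening its assumption.

The optimality is over losses for a fixed algorithm, and the algorithm need not be an ERM for the extremal loss. Some slow rates are forced by the assumption. For the sample mean with $\mu=\mu'=\mathcal N(0,1)$, the $r^2$-subgaussian loss $2r\mathbf 1\{wz<0\}$ has generalization error $(2r/\pi)\arcsin(n^{-1/2})$. For $L=\infty$, only a constant factor can be gained there. Finally, like (1), our bounds depend on unknown distributions, and we have not addressed their estimation from data.

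## Appendix A: Proof of Theorem 1

We repeatedly use the Donsker–Varadhan inequality $\mathbb E_Rg\le D(R\|Q)+\log\mathbb E_Qe^g$.

**Part (i).** Let $m=\mathbb E_Q\ell$. Take $g=\pm\lambda(\ell-m)$, and use $\ell\ge0$ and $m\le L$. For every probability measure $R$ this gives
$$
m-u_-(D(R\|Q))\le\mathbb E_R\ell\le m+u_+(D(R\|Q)).\tag{6}
$$
Rearrange (2) as an identity between positive measures and integrate $\ell$. By Tonelli's theorem,
$$
\mathbb E_P\ell+\int\mathbb E_{R_t}\ell\,\pi^-(dt)+m\pi^+(\mathcal T)=m+\int\mathbb E_{R_t}\ell\,\pi^+(dt)+m\pi^-(\mathcal T).
$$
For a splitting of finite cost in $\mathsf C_-$, use (6) to bound the left integral from above and the right one from below. This shows that $m-\mathbb E_P\ell$ is at most the cost. The opposite estimates give the claim for $\mathsf C_+$.

**Part (ii).** Take $\pi(\{i\})=a_i$ and $R_i=P_{WZ_i}$, for which $D(R_i\|Q)=I(W;Z_i)+D(\mu_i\|\mu')$. This gives $\mathsf C_\mp\le\mathsf B_\mp$. The single piece $R=P$ gives the other claims.

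**Part (iii).** We treat both signs together. Set
$$
(\Psi(\lambda),A,A',u,v)=
\begin{cases}
(\psi(-\lambda),\,L,\,\infty,\,u_-,\,u_+)&\text{for }\mathsf C=\mathsf C_-,\\
(\psi(\lambda),\,\infty,\,L,\,u_+,\,u_-)&\text{for }\mathsf C=\mathsf C_+.
\end{cases}
$$
Let $\mathcal F$ be the set of bounded measurable $f$ such that
$$
\mathbb E_Qf=0,\qquad-A'\le f\le A,\qquad\log\mathbb E_Qe^{\lambda f}\le\Psi(\lambda)\quad\text{for all }\lambda.
$$
By Jensen's inequality, $\mathcal F$ is closed under conditional expectations.

In the first case, $\ell=\sup f-f$ is admissible and has $\overline{\mathrm{gen}}=\mathbb E_Pf$. In the second, $\ell=f-\inf f$ is admissible and has $\overline{\mathrm{gen}}=-\mathbb E_Pf$. It thus suffices to prove $\mathsf C\le\sigma:=\sup_{f\in\mathcal F}\mathbb E_Pf$, and we may assume $\sigma<\infty$. For the rest of this appendix, $\mathbb E$ means $\mathbb E_Q$.

*Step 1: the singular part.* For $h\in L^1(Q)$, let $N(h)$ be the infimum of
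$$
\int u(D(R_t\|Q))\,\pi^+(dt)+\int v(D(R_t\|Q))\,\pi^-(dt)
$$
over representations $(h-\mathbb Eh)Q=\int(R_t-Q)\,\pi(dt)$. Scaling $\pi$ and taking disjoint unions of index spaces show that $N$ is sublinear. It is unchanged when a constant is added to $h$. For a probability density $\rho$,
$$
N(\rho)\le u(D(\rho Q\|Q)),\qquad N(-\rho)\le v(D(\rho Q\|Q)).\tag{7}
$$
If $h$ takes values in an interval of length $\delta$, then $1+(h-\mathbb Eh)/\delta$ is a density bounded by $2$. By (6) and (7), applied to $h$ and $-h$,
$$
N(h)\le\delta u(\log2),\qquad|\mathbb E[hf]|\le\delta u(\log2)\quad\text{for }f\in\mathcal F.\tag{8}
$$

Let $\sigma_0=\sup_{f\in\mathcal F}\mathbb E[pf]$. On a $Q$-null set carrying $P_s$, we may set $f=A$, or make $f$ arbitrarily large if $A=\infty$. Hence $\sigma=sA+\sigma_0$. The piece $P_s/s$ with weight $s$ costs $sA$, so $\mathsf C\le sA+N(p)$. It remains to prove $N(p)\le\sigma_0$.

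*Step 2: simple functions.* Let $h$ take finitely many values, each with positive probability. Let $V$ be the space of functions constant on its level sets. By (8), $N$ is finite on $V$. The Hahn–Banach theorem gives $f\in V$ with
$$
\mathbb E[hf]=N(h),\qquad\mathbb E[h'f]\le N(h')\quad\text{for all }h'\in V.
$$
We check that $f\in\mathcal F$. Taking $h'=\pm1$ gives $\mathbb Ef=0$. Applying (7) to the normalized indicator of a level set gives $-A'\le f\le A$.

Finally, let $\rho=e^{\lambda f}/\mathbb Ee^{\lambda f}$. The first inequality of (7) for $\lambda>0$, and the second for $\lambda<0$, give $\lambda\mathbb E[\rho f]\le D(\rho Q\|Q)+\Psi(\lambda)$. Therefore
$$
\log\mathbb Ee^{\lambda f}=\lambda\mathbb E[\rho f]-D(\rho Q\|Q)\le\Psi(\lambda).
$$

Now choose $f$ minimizing $\mathbb Ef^2$ in the nonempty closed set $\{f\in\mathcal F\cap V:\mathbb E[hf]\ge N(h)\}$. Suppose $f$ and $h$ were oppositely ordered on two level sets. Averaging $f$ over their union would keep it in this set and reduce $\mathbb Ef^2$. So $f$ is a nondecreasing function of $h$. Being centred, it is nonnegative where $h$ is largest.

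*Step 3: truncation.* Let $M$ and $1/\delta$ be positive integers. Apply Step 2 to $h=\delta\lfloor(p\wedge M)/\delta\rfloor$, modified on a null set if necessary. The resulting $f$ satisfies $(p-M)_+f\ge0$ almost surely. By (8),
$$
\sigma_0\ge\mathbb E[pf]\ge N(h)-\delta u(\log2)\ge N(p\wedge M)-2\delta u(\log2).
$$
Letting $\delta\to0$ gives $N(p\wedge M)\le\sigma_0$.

Represent $(p-M)_+$ by the pieces $R_t=Q(\cdot\mid p>t)$, with $\pi(dt)=q(t)\,dt$ on $t>M$. This gives
$$
N(p)\le\sigma_0+\int_M^\infty q(t)\,u\big(\log(1/q(t))\big)\,dt.\tag{9}
$$
It now suffices to show that the integrand is integrable on $[1,\infty)$.

*Step 4: the tail.* If $A<\infty$, integrability follows from $u\le A$ and $\int q\le1$. Suppose $A=\infty$, so that $u(x)=\inf_{\lambda>0}(x+\Psi(\lambda))/\lambda$.

The function $\Psi$ dominates a convex function that vanishes to first order at $0$ and has positive second derivative there. Hence $\Psi(\lambda)\ge\kappa\min\{\lambda^2,|\lambda|\}$ for some $\kappa>0$.

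Put $k=u(\log(p\vee1))\ge0$. For $\lambda>0$,
$$
\mathbb Ee^{\lambda k}\le e^{\Psi(\lambda)}\,\mathbb E[p\vee1]\le2e^{\Psi(\lambda)},
$$
which is finite for some $\lambda_0\in(0,1]$. Let $f_j=\delta\,(k\wedge j-\mathbb E[k\wedge j])$ with $0<\delta\le\lambda_0/2$. Then $f_j\ge-\delta\mathbb Ek$, and
$$
\log\mathbb Ee^{\lambda f_j}\le
\begin{cases}
\frac12\delta^2\lambda^2\,\mathbb E\big[(k+\mathbb Ek)^2e^{\lambda_0(k+\mathbb Ek)/2}\big],&|\lambda|\le1,\\
\delta\,(\log2+\Psi(\lambda)),&\lambda\ge1,\\
\delta\,|\lambda|\,\mathbb Ek,&\lambda\le-1.
\end{cases}
$$
The three lines follow from Taylor's formula, Jensen's inequality and the lower bound on $f_j$, respectively. So one sufficiently small $\delta$ gives $f_j\in\mathcal F$ for all $j$. From $\mathbb E[pf_j]\le\sigma_0$ and monotone convergence, $\mathbb E[pk]<\infty$. Consequently
$$
\int_1^\infty q(t)\,u(\log t)\,dt\le\mathbb E[pk]<\infty .
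$$
Where $q(t)\ge t^{-2}$, the integrand in (9) is at most $2q(t)u(\log t)$, by concavity of $u$. Elsewhere it is $O(q(t)^{2/3})=O(t^{-4/3})$, because $u$ grows at most linearly. Letting $M\to\infty$ in (9) completes the proof. ∎

## Appendix B: Proof of Proposition 1

By Appendix A, $\mathsf C_-$ is the supremum of $\mathbb E_Pf$ over bounded $f$ that are centred and $r^2$-subgaussian under $Q$. Put $\lambda=\sqrt{2K}/r$.

Suppose such functions $f_j$ satisfy $\lambda\mathbb E_Pf_j\to2K$. Let $c_j=\log\mathbb E_Qe^{\lambda f_j}\le K$ and $Q_j=e^{\lambda f_j-c_j}Q$. Then
$$
0\le D(P\|Q_j)=K-\lambda\mathbb E_Pf_j+c_j,
$$
so $c_j\to K$ and $D(P\|Q_j)\to0$. By Pinsker's inequality, $e^{\lambda f_j-c_j}\to p$ almost surely along a subsequence. Fatou's lemma gives
$$
\mathbb E_Qp^\gamma\le\lim_je^{K\gamma^2-\gamma c_j}=e^{K\gamma(\gamma-1)} .
$$
For $\gamma<0$ this also forces $p>0$ almost surely.

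Conversely, (3) says that $f=(\log p+K)/\lambda$ satisfies $\mathbb E_Qe^{tf}\le e^{r^2t^2/2}$ for all $t$. In particular $\mathbb E_Qf=0$, that is, $D(Q\|P)=K$. Also $\mathbb E_Pf=\sqrt{2r^2K}$.

Replace $f$ by its $Q$-averages on $\{f>j\}$ and on $\{f<-j\}$. The result $f_j$ is bounded, centred and $r^2$-subgaussian. Since $p\le1$ on $\{f<-j\}$,
$$
\mathbb E_Pf_j\ge\mathbb E_P[f;|f|\le j]+\mathbb E_Q[f;f<-j]\to\mathbb E_Pf .\qquad∎
$$

## Appendix C: Proof of Theorem 2

We use the following theorem of Zhang [17]. If $\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}$ for all real $\lambda$ and $G$ is standard normal, then $\mathbb Eg(X)\le\mathbb Eg(\sqrt{\pi/2}\,G)$ for every convex $g$ for which the expectations exist.

By Appendix A, $\mathsf C_-=\sup_{f\in\mathcal F}\mathbb E_Pf$, where $\mathcal F$ consists of the bounded, centred, $r^2$-subgaussian functions $f\le L$.

*Upper bound.* Let $f\in\mathcal F$ and let $E$ be an event with $x=Q(E)\in(0,1)$. Put $b=\sqrt{\pi/2}\,r$ and $a=b\,\Phi^{-1}(1-x)$. Then
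$$
\mathbb E_Q[f;E]\le ax+\mathbb E_Q(f-a)_+\le ax+\mathbb E(bG-a)_+=bU(x).
$$
The outer inequality also holds for $x\in\{0,1\}$. Moreover $\mathbb E_Q[f;E]\le Lx$. Therefore
$$
\mathbb E_Pf\le Ls+\int_0^\infty\mathbb E_Q[f;p>t]\,dt\le\mathsf G .
$$

*Lower bound.* The randomized probability integral transform gives a uniform variable $V$, on an extension of $(\Omega,Q)$, such that $\{p>t\}=\{V<q(t)\}$ almost surely for each $t$. Since $U'=-\Phi^{-1}$, we have $rU'(V)\sim\mathcal N(0,r^2)$.

Let $J(x)=\min\{Lx,rU(x)\}$. This concave function is $rU$ with an initial arc, possibly empty, replaced by its chord. Hence $J'(V)$ is a conditional expectation of $rU'(V)$, and $J'(V)\le L$.

Let $J_j$ interpolate $J$ linearly at the multiples of $2^{-j}$. Then $J_j'(V)$ is a bounded conditional expectation of $J'(V)$, so $f_j=\mathbb E[J_j'(V)\mid p]$ belongs to $\mathcal F$. Moreover,
$$
\mathbb E_Q[pf_j]=\int_0^\infty\mathbb E[J_j'(V);V<q(t)]\,dt=\int_0^\infty J_j(q(t))\,dt\ \uparrow\int_0^\infty J(q(t))\,dt .
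$$
Adding the singular part as in Step 1 of Appendix A gives
$$
\mathsf C_-\ge Ls+\int_0^\infty J(q(t))\,dt\ge\sqrt{2/\pi}\,\mathsf G .
$$

*Sharpness.* Take a constant algorithm, $\alpha=0$ and $L=\infty$. If $\mu'$ is uniform on two points and $\mu$ sits on one of them, then $\mathsf G=r$, and $f=\pm r$ attains it.

If $\mu'=\mathcal N(0,1)$ and $\mu=\mathcal N(1,1)$, then $\int U(q(t))\,dt=\mathbb E_Q[pZ]=1$, so $\mathsf G=\sqrt{\pi/2}\,r$. Theorem 1(ii) gives $\mathsf C_-\le r$. ∎

## Appendix D: Proof of Theorem 3

*Upper bound.* Let $R=\mathbb E_Q\xi=\mathbb ER_{\mu'}(W)$. If $t>1-c$ and $P_t\ge0$, the Donsker–Varadhan inequality and (4) give
$$
-\eta\big((1-t)R+t\,\mathbb E_P\xi\big)\le D(P_t\|Q)-c\eta R .
$$
Since $\mathbb E_P\xi\le0$, this yields $R\le\mathsf F$.

At $t=1$, the chain rule and joint convexity give
$$
D(P\|Q)=D(P\|P_W\otimes\mu_\alpha)+D(\mu_\alpha\|\mu'),\qquad D(P\|P_W\otimes\mu_\alpha)\le\bar I.\tag{10}
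$$
Convexity gives $D(\mu_\alpha\|\mu')\le(1-\alpha)D(\mu\|\mu')$. Also $D(\mu_\alpha\|\mu')\le\chi^2(\mu_\alpha\|\mu')=(1-\alpha)^2\chi^2(\mu\|\mu')$. This proves (5).

*Converse.* If $\mathsf F=0$, take a constant loss. Otherwise $P\ne Q$, and we fix $0<x<\mathsf F$.

Let $\Pi$ be a product of finite partitions of $\mathcal W$ and $\mathcal Z$. On each cell $C$ with $Q(C)>0$, set $p^\Pi=P(C)/Q(C)$. On the other cells set $p^\Pi=1$; they are $P$-null because $\mu\ll\mu'$. Put $p_t=1+t(p^\Pi-1)$. Let $\Delta_\Pi(t)=\mathbb E_Q[p_t\log p_t]$ if $p_t\ge0$, and $\Delta_\Pi(t)=\infty$ otherwise.

Relative entropy is the supremum of its values on finite partitions from a generating algebra (Dobrushin's theorem, see [26]). A finite signed measure that is nonnegative on such an algebra is nonnegative. Hence $\Delta_\Pi(t)$ increases to $D(P_t\|Q)$ under refinement.

Once $p^\Pi$ is non-constant, the sets
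$$
\{t\ge1-c:\ \Delta_\Pi(t)\le\eta x(t-1+c)\}
$$
are compact, and they decrease under refinement. Their intersection is empty, because $x<\mathsf F$ and $D(P_{1-c}\|Q)>0$. So one of them is empty. Fix that partition.

The ratio $\Delta_\Pi(t)/(\eta(t-1+c))$ tends to infinity as $t\downarrow1-c$. The derivative
$$
\Delta_\Pi'(t)=\mathbb E_Q[(p^\Pi-1)\log p_t]
$$
tends to $+\infty$ at the right endpoint of the domain of $\Delta_\Pi$. The ratio therefore attains its minimum $b>x$ at an interior point $t$, where $p_t>0$ and $\Delta_\Pi'(t)=\eta b$. The identity $\Delta_\Pi(t)=\mathbb E_Q\log p_t+t\Delta_\Pi'(t)$ then gives $\mathbb E_Q\log p_t=-(1-c)\eta b$.

Define the bounded function $\xi=cb-\eta^{-1}\log p_t$. It satisfies
$$
\mathbb E_Q\xi=b,\qquad\mathbb E_P\xi=b-\eta^{-1}\Delta_\Pi'(t)=0,\qquad\log\mathbb E_Qe^{-\eta\xi}=-c\eta b .
$$
For every $w$ we have $\mathbb E_{\mu'}p_t(w,Z)=1$, so $\mathbb E_{\mu'}\xi(w,Z)\ge cb>0$ by Jensen's inequality.

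Set $\ell(w^*,z)=\sup|\xi|$, and $\ell(w,z)=\sup|\xi|+\xi(w,z)$ for $w\in\mathcal W$. This loss meets all the requirements and has expected excess risk $b>x$. ∎

## Appendix E: Proofs of Corollaries 2–4

*Corollary 2.* Keep each target law $P_{WZ_i}$ as one piece. Split each source law into the pieces $\nu_\theta(dz)P_{W|Z_i=z}(dw)$, with weights $a_i\rho(d\theta)$. The divergence of such a piece from $Q$ is $D(\nu_\theta\|\mu')+I_{i,\theta}$, where
$$
I_{i,\theta}=\int D(P_{W|Z_i=z}\|P_W)\,\nu_\theta(dz),\qquad\int I_{i,\theta}\,\rho(d\theta)=I(W;Z_i).
$$
The functions $\psi_\mp^{*-1}$ are nonnegative and concave, hence subadditive. Separate the two terms by subadditivity and apply Jensen's inequality to $I_{i,\theta}$. ∎

*Corollary 3.* Let $Q'=P_W\otimes\mu_\alpha$. By (10), $H^2(P,Q')\le D(P\|Q')\le\bar I$. Applying $y^2\le2x^2+2(y-x)^2$ to square roots of densities gives $Q'(E)\le2P(E)+2\bar I$ for every event $E$. Integrating over sections gives $Q(E)\le BQ'(E)+\varepsilon_B$. Hence $Q(E)-2BP(E)\le\delta$, and so $\mathbb E_Q(1-2Bp)_+\le\delta$.

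Choose $g$ with $(1-2Bp)_+\le g\le1$ and $\mathbb E_Qg=\delta$, and let $R=gQ/\delta$. Then $D(R\|Q)\le\log(1/\delta)$ and $Q-\delta R\le2BP$. Thus there is a probability measure $R'$ with
$$
P-Q=\Big(1-\frac{1-\delta}{2B}\Big)(R'-Q)-\frac\delta{2B}(R-Q).
$$
The claim is trivial if $\mathbb E_Q\ell=0$. Otherwise Theorem 1, with $L=\mathbb E_Q\ell$, gives
$$
L-\mathbb E_P\ell\le\Big(1-\frac{1-\delta}{2B}\Big)L+\frac\delta{2B}\,\psi_+^{*-1}(\log(1/\delta)).
$$
Rearranging proves the claim. ∎

*Corollary 4.* Each $f\in\mathcal F$ has $\mathbb E_Qf=0$, $\mathbb E_Qf^2\le r^2$ and $f\le L$. Since $p-1=2(\sqrt p-1)+(\sqrt p-1)^2$, the Cauchy–Schwarz inequality gives
$$
\mathbb E_Pf\le2\,\mathbb E_Q[(\sqrt p-1)f]+L\big(\mathbb E_Q(\sqrt p-1)^2+s\big)\le2rH+LH^2 .
$$
The bound on $H$ follows from the triangle inequality through $P_W\otimes\mu_\alpha$ and the joint convexity of $H^2$. ∎

## Appendix F: Proof of Proposition 2

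Take a constant algorithm, $\alpha=0$ and $\mathcal Z=\{-1,0,1\}$. For $a\in(0,1/2]$ and $x\in(0,1]$, let $\mu'(\pm1)=x/2$ and $\mu(z)=(1+az)\mu'(z)$. Then
$$
D_\phi(P\|Q)=xF(a),\qquad F(a)=\tfrac12\big(\phi(1+a)+\phi(1-a)\big).
$$
By Theorem 2, with absolute implied constants,
$$
\mathsf C_-\asymp aU(x/2)\asymp ax\sqrt{\log(e/x)} .
$$

Suppose the ratio in the proposition is bounded. Then instances with the same $D_\phi$ have values of $\mathsf C_-$ within a fixed factor of each other. If $F(a)=0$ for some $a>0$, varying $x$ contradicts this.

Otherwise let $k=F(a)/F(1/2)$. By convexity, $k\in(0,1]$ and $k\to0$ as $a\to0$. The instances $(a,x)$ and $(1/2,kx)$ have the same divergence. Hence, uniformly in $a$ and $x$,
$$
a\sqrt{\log(e/x)}\asymp k\sqrt{\log(e/(kx))}.
$$
Letting $x\to0$ gives $a\asymp k$. Taking $x=1$ gives $a\asymp k\sqrt{\log(e/k)}$. These are incompatible as $a\to0$. ∎
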